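# Dust in the Energy Flow: Anti-$k_T$ Jets and the Limits of Energy Flow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy Flow Networks (EFNs) are often said to approximate any infrared- and collinear-safe observable, but the original argument assumes a bounded number of particles. We determine when this assumption can be dropped for generalized-$k_T$ jets with exponent $p$. We consider massless particles and four-vector recombination in a bounded patch, at least four jet radii long in rapidity and less than $\pi$ wide in azimuth. There is a sharp threshold at $p=-1/2$. For $p\ge-1/2$, which includes $k_T$ and Cambridge/Aachen, the jets are continuous in the energy mover's distance at almost every event, uniformly in the multiplicity of the perturbation. For $p<-1/2$, which includes anti-$k_T$, they are discontinuous whenever a particle of one jet lies inside the cone of another, and also throughout an entire ball of events. Near a generic event of the first kind, $M$ particles can change the jets at a distance of order $M^{p+1/2}$ and no closer. Detecting this change takes latent dimension $\Theta(M)$ for EFNs, iterated EFNs, and Particle Flow Networks with continuous filters. On an explicit pair of ensembles, an EFN with latent dimension $o(M)$ is asymptotically no better than guessing at telling one anti-$k_T$ jet from two.

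## 1 Introduction

Most analyses at the Large Hadron Collider cluster particles into jets, usually with the anti-$k_T$ algorithm [1]. This is the $p=-1$ member of a family that also contains the $k_T$ ($p=1$) [2] and Cambridge/Aachen ($p=0$) [3] algorithms. All of them are infrared and collinear (IRC) safe in the sense needed for perturbation theory.

IRC safety is also a design principle for machine learning. Building on Deep Sets [4], Komiske, Metodiev, and Thaler [5] introduced Energy Flow Networks (EFNs) and Particle Flow Networks (PFNs):

$$
\text{EFN: } F\Big(\sum_{i=1}^M z_i\,\Phi(x_i)\Big),\qquad\qquad \text{PFN: } F\Big(\sum_{i=1}^M \Phi(z_i,x_i)\Big). \tag{1.1}
$$

Here $z_i$ and $x_i$ are the energy fraction and direction of particle $i$, and the filter $\Phi$ takes values in a latent space $\mathbb R^\ell$. Their IRC-safe Observable Decomposition states that EFNs approximate IRC-safe observables arbitrarily well. Its derivation assumes continuity and a bound on $M$. Since an EFN does not see multiplicity, one might expect the bound on $M$ to be a technicality, at least away from the phase-space boundaries where an observable jumps.

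Behind this expectation are two notions of IRC safety. The perturbative notion fixes the number of extra emissions before taking them soft or collinear [6]. The geometric notion asks for continuity in the energy flow [7–10], which can be measured by the energy mover's distance (EMD). At unbounded multiplicity, the second notion governs approximation by averaging networks [11]. Ref. [9] proposed that IRC safety be defined as EMD continuity outside a set containing no EMD ball.

In this paper, we show that the two notions disagree for anti-$k_T$ jets, and we quantify the cost in latent dimension. Throughout, events consist of massless particles in the patch

$$
X=\{(y,\phi):|y|\le Y,\ |\phi|\le\phi_0\},\qquad Y\ge 2R,\quad 0<\phi_0<\pi/2,
$$

clustered with radius $R$ and $E$-scheme recombination. An event is *regular* if its jets do not depend on how ties are broken. Almost every $n$-particle event is regular. An event is *clipped* if some particle lies at distance less than $R$ from the axis of a jet to which it does not belong. Matching of jets and jet observables are defined in Sec. 2.1. Set

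$$
\gamma=\max\{0,\,-p-\tfrac12\}.
$$

**Stability Theorem.** *Let $p\in\mathbb R$ and let $\mathcal E_0$ be regular. There are $c,C>0$ such that, for every $M$, if $\mathcal E$ has at most $M$ particles and $\delta=\mathrm{EMD}(\mathcal E,\mathcal E_0)\le cM^{-\gamma}$, then the jets of $\mathcal E$ match those of $\mathcal E_0$ within $C\delta$.*

For $p\ge-1/2$, the multiplicity drops out. For $p<-1/2$, the dependence on $M$ is optimal.

**Dust Theorem.** *Let $p<-1/2$.*

*(a) If $\mathcal E_0$ is clipped, there are a jet observable $\mathcal O$ with $\mathcal O(\mathcal E_0)=0$ and a constant $C$ with the following property. For all large $M$, some event with at most $M$ particles and within EMD $CM^{-\gamma}$ of $\mathcal E_0$ has $\mathcal O=1$.*

*(b) There is an EMD ball in which the jets are discontinuous at every event.*

By (b), the list of anti-$k_T$ jets with their energy flows is not IRC safe in the sense of Ref. [9]. The next result shows that no choice of filters or of $F$ avoids the problem cheaply.

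**Latent Dimension Theorem.** *Let $p<-1/2$, let $\mathcal E_0$ be regular and clipped, and let $\mathcal O$ be the observable constructed for the Dust Theorem. There are $c,C>0$ such that the following hold for all large $M$ and all $\ell\ge1$. Every event mentioned has at most $M$ particles and lies within EMD $CM^{-\gamma}$ of $\mathcal E_0$.*

*(a) There are two ensembles of events, one with $\mathcal O=0$ and one with $\mathcal O=1$, on which every EFN with latent dimension $\ell$ has area under the ROC curve*

$$
\mathrm{AUC}\le\tfrac12+C\sqrt{\ell/M}. \tag{1.2}
$$

*(b) If $\ell\le cM$, every iterated EFN with $\ell$ sums in total gives the same output on an event with $\mathcal O=0$ and an event with $\mathcal O=1$.*

*(c) If $\ell\le cM$, the same is true of every PFN with continuous $\Phi$.*

An *iterated* EFN computes its energy-weighted sums one after another, and each filter may depend arbitrarily on the earlier sums. This covers the jet centering and the IRC-safe form of the local-global architecture suggested in Ref. [5], as well as equivariant EFNs [12]. The order $M$ is optimal, since $4M-2$ moments determine the energy flow. For the three-particle event of Sec. 4.1, the two classes are simply two-jet and one-jet events. Table 1 summarizes the results.

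| Algorithm | EMD radius of stability | Latent dimension needed nearby |
|---|---|---|
| $p\ge-1/2$, including $k_T$ and Cambridge/Aachen | bounded below | bounded |
| $p<-1/2$ | $\Theta(M^{p+1/2})$ | $\Theta(M)$ |
| anti-$k_T$ | $\Theta(M^{-1/2})$ | $\Theta(M)$ |

*Table 1: Dependence on the multiplicity $M$ near a regular clipped event, at a fixed small tolerance.*

Our three-particle example is modeled on the standard demonstration that the iterative cone algorithm is collinear unsafe [13]. There, one exact splitting of the hardest particle changes the jets. Anti-$k_T$ was proposed as the safe replacement [1], and we find that the effect returns when the splitting is fine enough.

Latent dimension lower bounds are known for universal approximation [14], for networks with analytic activations [15], and for injective encodings [16]. The recent bound of Ref. [17] gives $\ell\ge2(M-1)$ for universality on $M$ points in the plane, using a target function built for the purpose. Our constant is much smaller. However, our bound applies to a standard collider observable on a shrinking neighborhood of one event, and for EFNs it holds on average.

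Sec. 2 sets up the framework. Sec. 3 proves the Stability Theorem, with the case $p\ge0$ completed in App. A. Sec. 4 proves the Dust Theorem, and Sec. 5 proves the Latent Dimension Theorem. We conclude in Sec. 6.

## 2 A framework for jet observables

### 2.1 Jets as functions of the energy flow

An event is a finite list of particles with directions $x_i\in X$ and transverse momentum fractions $z_i>0$ summing to one. We refer to the $z_i$ as energies. The energy flow is $\mathcal E=\sum_i z_i\delta_{x_i}$, and the EMD is the 1-Wasserstein distance for the Euclidean metric on $X$.

A set $S$ of particles has an energy flow $\mathcal E_S$ and an energy $z_S=\sum_{i\in S}z_i$. Its summed four-momentum has a transverse momentum $k_S$ and an axis $x_S=(y_S,\phi_S)$.

The algorithm starts with each particle as an active pseudojet and uses the distances

$$
d(S,T)=\min(k_S^{\,p},k_T^{\,p})\,|x_S-x_T|,\qquad d(S)=k_S^{\,p}R. \tag{2.1}
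$$

These are $R$ times the square roots of the usual distances. Each step finds the smallest one, denoted $d$. If it is $d(S,T)$, then $S$ and $T$ merge. If it is $d(S)$, then $S$ becomes a jet and is no longer active. Two facts follow from Eq. (2.1):

- **(F1)** Merging pseudojets have axes at most $R$ apart.
- **(F2)** When $S$ becomes a jet, every other active axis is at least $R$ from $x_S$.

Coincident particles merge first, so the jets depend only on the energy flow and on a rule for breaking ties. Our results hold for any such rule.

Almost every $n$-particle event is regular. Ties among the distances $d(S)$ alone do not affect the jets. A tie involving some $d(S,T)$ implies one of finitely many real-analytic equations. None of these holds identically, as one sees by placing $S\cup T$ at one point and the other pseudojets at distinct points.

For finite measures, let $\|\mu-\mu'\|$ be the supremum of $\int f\,\mathrm d(\mu-\mu')$ over 1-Lipschitz $f$ with $|f|\le1$. The jets of $\mathcal E$ *match* those of $\mathcal E_0$ *within* $\epsilon$ if the jets $G$ of $\mathcal E_0$ can be assigned distinct jets $J_G$ of $\mathcal E$ with

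$$
\sum_G\|\mathcal E_{J_G}-\mathcal E_G\|\le\epsilon .
$$

The unassigned jets then carry energy at most $\epsilon$. The jets are *continuous* at $\mathcal E_0$ if, for each $\epsilon>0$, the jets of all sufficiently EMD-close events match those of $\mathcal E_0$ within $\epsilon$.

A *jet observable* has the form

$$
\mathcal O(\mathcal E)=\psi\Big(\sum_{\text{jets }J}z_J\,f(\mathcal E_J)\Big),
$$

where $\psi$ is continuous and $f$ is bounded and continuous on nonzero energy flows. An example is the number of jets above a smoothed energy threshold. Jet observables are continuous wherever the jets are.

### 2.2 Controlling the recombination

**Lemma 1.** *There is $L\ge1$, depending only on $X$, such that the following hold for disjoint nonempty sets $S,T$ of particles.*

- ***(R1)*** *$z_S/L\le k_S\le z_S$.*
- ***(R2)*** *$x_{S\cup T}$ lies in the coordinate rectangle spanned by $x_S$ and $x_T$, and $|x_{S\cup T}-x_T|\le L\frac{z_S}{z_S+z_T}|x_S-x_T|$.*
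- ***(R3)*** *$z_S\,\mathrm{dist}(x_S,\Pi)\le L\sum_{i\in S}z_i\,\mathrm{dist}(x_i,\Pi)$ for every coordinate rectangle $\Pi\subset X$, including segments and points.*

*Proof.* Let $(A_1,\dots,A_4)$ be the energy-weighted mean of $(e^y,e^{-y},\cos\phi,\sin\phi)$ over $S$. It lies in a fixed compact convex set on which $A_1,A_2,A_3>0$, and

$$
e^{2y_S}=A_1/A_2,\qquad \tan\phi_S=A_4/A_3,\qquad k_S=z_S\sqrt{A_3^2+A_4^2}.
$$

The last formula gives (R1). For $S\cup T$, each of the two ratios is a convex combination of the ratios for $S$ and $T$. The weight on $S$ is at most a constant times $z_S/(z_S+z_T)$. Since $e^{2y}$ and $\tan\phi$ are increasing and bi-Lipschitz on $X$, this gives (R2).

For (R3), move each particle to the nearest point of $\Pi$. The new axis lies in $\Pi$ by (R2), and the axis is a Lipschitz function of $(A_1,\dots,A_4)$. ∎

When $p<0$, we write $q=-p$ and $K=L/\min(q,1)$.

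**Lemma 2.** *Let $p<0$. If every merge used to build $S$ had $d\le t$, then every particle of $S$ lies within $Ktz_S^q$ of $x_S$.*

*Proof.* We induct on the merges. Suppose $S$ and $T$ merge, and put $z=z_S+z_T$ and $\tau=z_S/z$. Then $|x_S-x_T|\le tz^q$. By (R2), a particle of $S$ lies within $tz^q[K\tau^q+L(1-\tau)]$ of the new axis. This is at most $Ktz^q$, because $1-\tau^q\ge\min(q,1)(1-\tau)$. The same argument applies to $T$. ∎

### 2.3 Comparing to a reference event

Fix a reference event $\mathcal E_0=\sum_{a=1}^n w_a\delta_{v_a}$ with distinct $v_a$. We call its particles *partons*. Positive constants $c,C$ may change from line to line and depend only on $\mathcal E_0,p,R,X$.

Let $w=\min_a w_a$, and let $20\rho$ be the minimum of $R$ and the distances between partons. Let $Q_a(r)$ be the closed coordinate square of half-side $r$ centered at $v_a$. Choose Lipschitz functions $\chi_a\ge0$ with $\sum_a\chi_a=1$ and $\chi_a=1$ on $Q_a(4\rho)$. Finally, put

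$$
\kappa_a(S)=\sum_{i\in S}z_i|x_i-v_a|.
$$

A state of the clustering is *$\epsilon$-condensed* if it has distinct active pseudojets $H_1,\dots,H_n$ with

$$
\sum_a\kappa_a(H_a)+\Big(1-\sum_a z_{H_a}\Big)\le\epsilon .
$$

**Lemma 3.** *Let $\mathcal E_0$ be regular and let $\epsilon$ be small enough. If $\mathrm{EMD}(\mathcal E,\mathcal E_0)\le\epsilon$ and the clustering of $\mathcal E$ reaches an $\epsilon$-condensed state, then its jets match those of $\mathcal E_0$ within $C\epsilon$.*

*Proof.* Integrating $\chi_a$ against $\mathcal E$ gives both $w_a+O(\epsilon)$ and $z_{H_a}+O(\epsilon)$. Hence $\|\mathcal E_{H_a}-w_a\delta_{v_a}\|\le C\epsilon$.

Call a later pseudojet *hard* if it contains some $H_a$. If it contains exactly those $H_a$ with $a\in G$, then its energy flow, transverse momentum, and axis are within $C\epsilon$ of those of the set $G$ of partons.

There are finitely many sets of partons. For small $\epsilon$, every strict inequality between their distances therefore also holds for the corresponding hard pseudojets. It follows that the steps which merge two hard pseudojets, or turn one into a jet, form a valid clustering of $\mathcal E_0$. By regularity, they produce its jets. ∎

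## 3 Establishing stability

### 3.1 Condensing the partons

Given a small constant $t_0$, the *early phase* consists of the steps before the first step with $d\ge t_0$. By Lemma 3, the Stability Theorem follows if the early phase ends in a $C\delta$-condensed state. The case $\delta=0$ is immediate, so assume $\delta>0$. We treat $p<0$ here and $p\ge0$ in App. A.

Take $t_0=\rho/(2K)$. No jet forms in the early phase, since $d(S)\ge R>t_0$. At its end, each pseudojet has diameter at most $\rho$ by Lemma 2, and distinct pseudojets satisfy

$$
|x_S-x_T|\ge t_0\max(k_S,k_T)^q. \tag{3.1}
$$

Let $\mathcal S_a$ be the family of pseudojets with a particle within $\rho$ of $v_a$. All their particles have $v_a$ as the nearest parton, so

$$
\sum_a\sum_{S\in\mathcal S_a}\kappa_a(S)\le\delta. \tag{3.2}
$$

The family $\mathcal S_a$ carries energy at least $w_a-\delta/\rho$. Pseudojets in none of the families carry at most $\delta/\rho$.

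Put $r_0=4L\delta/w$. By (R3) and Eq. (3.2), the members of $\mathcal S_a$ with axis within $r_0$ of $v_a$ carry energy at least $w/2$ when $\delta$ is small.

Suppose there are two or more such members. By Eq. (3.1), the open discs with centers $x_S$ and radii $t_0k_S^q/2$ are disjoint, and each radius is at most $r_0$. They all lie in a disc of radius $2r_0$. Comparing areas gives

$$
\sum_S k_S^{2q}\le 16r_0^2/t_0^2=C\delta^2. \tag{3.3}
$$

This sum has at most $M$ terms, and $\sum_S k_S\ge w/(2L)$. If $2q\le1$, the left side of Eq. (3.3) is at least $w/(2L)$. If $2q>1$, convexity bounds it below by $M^{1-2q}(w/2L)^{2q}$. In both cases, Eq. (3.3) contradicts $\delta\le cM^{-\gamma}$ for small $c$.

There is therefore exactly one such member $H_a$, and $z_{H_a}\ge w/2$. By Eq. (3.1), every other axis is at least $t_0(w/2L)^q-r_0\ge c$ from $v_a$. By (R3) and Eq. (3.2), the other members of $\mathcal S_a$ carry energy at most $C\delta$. The state is $C\delta$-condensed. ∎

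### 3.2 Removing the multiplicity bound

Above the threshold, the decomposition of Ref. [5] extends to perturbations of any multiplicity.

**Corollary.** *Let $p\ge-1/2$, let $\mathcal O$ be a jet observable, and let $\mathcal K$ be an EMD-compact set of regular events. For every $\epsilon>0$, there are $\delta>0$ and an EFN with continuous $F$ and $\Phi$ whose error is below $\epsilon$ on every event within EMD $\delta$ of $\mathcal K$.*

*Proof.* By the Stability Theorem, $\mathcal O$ is continuous at each point of $\mathcal K$ as a function on all events. Polynomials in sums $\sum_i z_i\Phi(x_i)$ with Lipschitz $\Phi$ form an algebra that contains the constants and separates energy flows. The Stone–Weierstrass theorem gives such an EFN with error below $\epsilon$ on $\mathcal K$. The same bound holds on a neighborhood of $\mathcal K$, and compactness gives $\delta$. ∎

## 4 Turning partons into dust

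In this section and the next, $q=-p>1/2$. If a parton is divided among $N$ lattice points in a square of side $\sigma$, neighboring pieces have $d\sim\sigma N^{q-1/2}$. For large $N$, they do not recombine until the rest of the event has acted on them.

### 4.1 A three-particle example

Take $R=0.4$ and three partons at $\phi=0$:

| Parton | $A$ | $B$ | $C$ |
|---|---|---|---|
| Rapidity | $0$ | $0.28$ | $0.52$ |
| Energy | $0.5$ | $0.3$ | $0.2$ |

Since $(5/3)^q>7/6$, the first step merges $A$ and $B$. Their axis is at $y\approx0.105$, more than $R$ from $C$. The event has two jets and is regular. It is clipped, because $B$ lies inside the cone of the jet $\{C\}$. These conclusions rest on strict inequalities, so they hold on an open set of three-particle events.

Now use anti-$k_T$, and replace $A$ by a centered $10\times10$ lattice of equal particles with spacing $0.0044$. Distances within the lattice are at least $0.0044/0.005=0.88$. Distances from $B$ or $C$ to the lattice exceed $0.86$, and every $d(S)$ exceeds $1.3$. The smallest distance is $d(B,C)=0.8$, so $B$ and $C$ merge first, at $y\approx0.3761$.

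By (R2), all later axes lie in a $0.396\times0.0396$ rectangle, whose diagonal is less than $R$. By (F2), this event has only one jet.

### 4.2 Changing any clipped event

Fix a reference event $\mathcal E_0$ and a parton $a$. For a large perfect square $N$, put

$$
t_*=R(w_a/L)^{-q},\qquad h=Kt_*(800/N)^q,\qquad \sigma=h\sqrt N=CN^{-\gamma}. \tag{4.1}
$$

For each $b\ne a$, choose a coordinate square $\Sigma_b\subset X$ of side $\sigma$ containing $v_b$. Divide it into $N$ *cells* of side $h$.

A *cloud event* keeps parton $a$ and replaces each other parton $b$ by a *cloud* of particles in $\Sigma_b$ with total energy $w_b$. It lies within EMD $\sqrt2\,\sigma$ of $\mathcal E_0$. It is *dusty* if every disc of radius $h$ contains cloud energy at most $400/N$. For example, placing energy $w_b/N$ at each cell center gives a dusty event with at most $nN$ particles.

**Lemma 4.** *In a dusty event with $N$ large, the pseudojet $H$ containing $a$ is the first to become a jet. Until then, every other pseudojet has energy at most $400/N$ and lies within $h$ of its own axis. The jet $H$ contains every particle at distance less than $R-h$ from $x_H$.*

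*Proof.* While $H$ is active, every step has $d\le d(H)\le t_*$. Suppose two other pseudojets merge, each with energy at most $400/N$. By Lemma 2 and Eq. (4.1), their union lies within $h$ of its axis. Dustiness then bounds its energy by $400/N$ again. This proves the second claim by induction.

These pseudojets have $d(S)\ge R(400/N)^{-q}>t_*$, so none becomes a jet before $H$. The last claim follows from (F2). ∎

*Proof of the Dust Theorem (a).* Let $G$ be a jet of $\mathcal E_0$, and let $b\notin G$ be a parton with $2\beta:=R-|v_b-x_G|>0$. Choose $a\in G$, and define

$$
\mathcal O_*(\mathcal E)=\sum_{J}\Big(\int\chi_a\,\mathrm d\mathcal E_J\Big)\Big(\int\chi_b\,\mathrm d\mathcal E_J+|x_J-x_G|\Big).
$$

Then $\mathcal O_*(\mathcal E_0)=0$. In a dusty event with $N$ large, either $|x_H-x_G|>\beta$, or Lemma 4 places the whole cloud $b$ in $H$. In both cases, $\mathcal O_*\ge\Delta:=w_a\min(w_b,\beta)$.

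Take $\mathcal O=\psi(\mathcal O_*)$, where $\psi$ is continuous, vanishes on $(-\infty,\Delta/2]$, and equals one on $[\Delta,\infty)$. This is a jet observable, and it equals one on every dusty event. To finish, let $N$ be the largest square with $nN\le M$. ∎

Note that $\mathcal O=0$ whenever the jets match those of $\mathcal E_0$ closely enough.

In the example of Sec. 4.1, we take $a=C$. By (R2), the axis of $H$ is within $0.28+o(1)$ of cloud $B$, so $H$ contains that cloud. By (R2) again, its axis is then within $0.377+o(1)$ of cloud $A$, so $H$ contains everything. Every dusty event thus has one jet, and we may instead take $\mathcal O$ to be two minus the smoothed jet count. The same argument applies to all nearby three-particle events.

### 4.3 A ball of discontinuities

*Proof of the Dust Theorem (b).* Let $\alpha=5R/8$, and let $\mathcal E_5$ have energy $1/5$ at each point $(j\alpha,0)$ with $j=-2,\dots,2$. Suppose the jets are continuous at each event $\mathcal E'$ of a sequence converging to $\mathcal E_5$. By (a), none of these events is clipped.

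Fix a small $\epsilon<\alpha/40$, and call the discs of radius $\epsilon$ around the five points *cores*. Along the sequence, the energy flow of any set of particles is within $o(1)$ of some $\sum_j\beta_j\delta_{(j\alpha,0)}$ with $0\le\beta_j\le1/5$.

We first show that $\mathcal E'$ has a jet of energy $1-o(1)$. By (R3), jets with axis farther than $\epsilon$ from the segment $[-2\alpha,2\alpha]\times\{0\}$ have total energy $o(1)$. Consider any other jet $J$. If $y_J>1.55\alpha$, its cone covers the cores $j=1,2$. Since $\mathcal E'$ is not clipped, $J$ contains both cores. Then (R2) gives $y_J\le1.5\alpha+o(1)$, a contradiction. By symmetry, $|y_J|\le1.55\alpha$, so $J$ contains the central core. Only one jet can do so.

Now use $\mathcal E'$ as the reference event. Keep one particle $a$ of this jet, and turn all other particles into dust. By continuity at $\mathcal E'$, the jet matched to the large jet contains $a$ when $N$ is large, so it is the jet $H$ of Lemma 4. Letting $N$ grow fast enough along the sequence, we obtain dusty events converging to $\mathcal E_5$. In each, $H$ reaches energy $1-o(1)$ by absorbing pieces whose energy and diameter are $o(1)$.

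Consider the first step after which $H$ holds energy at least $1/5-\epsilon$ from each outer core. The piece absorbed in this step has its axis within $\epsilon+o(1)$ of $(2\alpha,0)$ or $(-2\alpha,0)$. For a flow with $\beta_{\pm2}=1/5$, the rapidity obeys

$$
|\tanh y|=\frac{|\beta_1-\beta_{-1}|\sinh\alpha}{\sum_j\beta_j\cosh j\alpha}\le\frac{\tanh\alpha}{3}\le\tanh\frac\alpha3 .
$$

Just before the step, we therefore have $|y_H|\le\alpha/3+C\epsilon+o(1)$, with $C$ depending only on $X$. The merging axes are at least $5\alpha/3-(C+1)\epsilon-o(1)$ apart. For small $\epsilon$, this exceeds $R=8\alpha/5$, contradicting (F1). ∎

## 5 Bounding the latent dimension

Let $\mathcal E_0$ be regular and clipped, with $a$ and $\mathcal O$ as in Sec. 4.2. Dusty events have $\mathcal O=1$. We now construct events with $\mathcal O=0$ that are hard to distinguish from them.

### 5.1 Seeding the dust

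Let $g\ge4$ be an even integer dividing $\sqrt N$, and group the cells into $g\times g$ *blocks*. Put $z_*=wg^2/(4N)$. A cloud event is *seeded* if each cloud satisfies two conditions:

1. Its particles can be assigned to closed blocks containing them, so that every block receives energy at least $z_*$.
2. Some single direction carries energy at least $z_*$.

A seed of energy $O(1/N)$ is enough to collapse the whole cloud.

**Lemma 5.** *If $g$ is a large enough constant and $N$ is large, every seeded event has $\mathcal O=0$.*

*Proof.* In this proof, constants are also independent of $g$. Consider the end of the early phase of Sec. 3.1. Every pseudojet has diameter at most $\rho$, so it is either $\{a\}$ or part of one cloud.

Let $S$ be the most energetic pseudojet in cloud $b$. Then $z:=z_S\ge z_*$. Put $r=\frac12t_0(z/L)^q$. By Eq. (3.1), all other axes are at least $2r$ from $x_S$. If $r\ge\sigma$, no other axis fits in $\Sigma_b$, and $S$ is the whole cloud. Suppose instead that $r<\sigma$, and let $D$ be the disc of radius $r$ around $x_S$.

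We first bound the energy of cloud $b$ in $D$ from above. If another pseudojet $T$ of this cloud has a particle in $D$, Lemma 2 gives

$$
Kt_0z_T^q\ge r,\qquad |x_T-x_S|\le r+Kt_0z^q\le Cr.
$$

By Eq. (3.1), the axes of two such pseudojets are at least $r/(KL^q)$ apart. There are thus at most $C$ of them, and the energy in $D$ is at most $Cz$.

For a lower bound, note that $r/(gh)\ge cg^{2q-1}\ge4$ when $g$ is large. Let $j=\lfloor r/(2gh)\rfloor$. Some $j\times j$ array of blocks in $\Sigma_b$ contains $x_S$, and this array lies in $D$. Its energy is at least

$$
j^2z_*\ge\frac{wr^2}{64Nh^2}=c\,z\,(zN)^{2q-1}.
$$

The two bounds give $(zN)^{2q-1}\le C$. Since $zN\ge wg^2/4$, this is impossible for large $g$.

Each cloud is therefore a single pseudojet, and the state is $2\sigma$-condensed. Lemma 3 completes the proof. ∎

Fix such a $g$ and a prime $s$ with $g^2\le s\le2g^2$. Given $M$, take the largest $N$ such that $g$ divides $\sqrt N$ and $nsN\le M$. Then $N\ge cM$. All events below are cloud events with at most $M$ particles.

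### 5.2 Hiding the seed from an EFN

Hiding a spike in noise is a standard method for lower bounds on linear sketches [18]. Energies must be positive, so we use bounded noise and control it through its Fisher information, in the spirit of Ref. [19].

*Proof of the Latent Dimension Theorem (a).* Independently in each cloud $b$, draw independent $\xi_1,\dots,\xi_N$ with density $\cos^2[\pi(\xi-2)/2]$ on $[1,3]$. Give the center of cell $i$ the energy $w_b\xi_i/\sum_j\xi_j$. Each energy is at most $3/N$, and a disc of radius $h$ contains at most nine centers. These events are dusty, so $\mathcal O=1$.

For the second ensemble, add $g^2$ to one uniformly chosen $\xi_i$ in each cloud before normalizing. Then $\sum_j\xi_j\le4N$, so these events are seeded and $\mathcal O=0$.

The joint density $f$ of $\xi\in\mathbb R^N$ is continuously differentiable. The components of $\nabla\ln f(\xi)$ are independent, with mean zero and variance $\pi^2$. For any $u\in\mathbb R^N$, the total variation distance therefore obeys

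$$
\mathrm{TV}(\xi,\xi+u)\le\tfrac12\int|u\cdot\nabla f|\le\tfrac\pi2|u|. \tag{5.1}
$$

Fix any $\Phi:X\to\mathbb R^\ell$. Let $P$ be the orthogonal projection onto the span of the all-ones vector and the $\ell$ vectors of filter values at the cell centers. The cloud's contribution to the latent vector is a function of $P\xi$.

For a coordinate vector $e_i$, we have $P(\xi+g^2e_i)=P(\xi+g^2Pe_i)$. By Eq. (5.1) and convexity, the laws of the projected vector in the two ensembles differ in total variation by at most

$$
\frac{\pi g^2}{2N}\sum_{i=1}^N|Pe_i|\le\frac{\pi g^2}{2}\sqrt{\frac{\operatorname{tr}P}{N}}\le\frac{\pi g^2}{2}\sqrt{\frac{\ell+1}{N}} .
$$

Summing over the $n-1$ independent clouds bounds the total variation distance between the latent distributions by $C\sqrt{\ell/M}$. For any measurable $F$, the AUC exceeds $1/2$ by at most this distance. ∎

### 5.3 Iterating the network

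*Proof of the Latent Dimension Theorem (b).* Run the network on a dusty event, and record the $\ell$ filters it uses. By Carathéodory's theorem, each cloud can be replaced by at most $\ell+1$ of its particles, reweighted to preserve its energy and its contribution to all $\ell$ sums. By induction on the sums, the network chooses the same filters on the new event and returns the same output.

The new event has at most $n(\ell+1)$ particles and lies within EMD $CN^{-\gamma}$ of $\mathcal E_0$. If $\ell\le cM$ with $c$ small, it satisfies the hypothesis of the Stability Theorem with multiplicity $n(\ell+1)$. Hence it has $\mathcal O=0$. ∎

### 5.4 Dropping IRC safety

A PFN can recognize an unusually energetic particle. To defeat it, we use events in which all particles of a cloud have the same energy.

We need the following consequence of Dold's theorem [20]. *If a nontrivial finite group acts freely on the spheres $S^i$ and $S^j$, and there is an equivariant continuous map $S^i\to S^j$, then $i\le j$.* Ref. [17] applies the antipodal case to Deep Sets.

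*Proof of the Latent Dimension Theorem (c).* We treat each cloud $b$ separately. In each block, let $o_1,\dots,o_{g^2}$ be the cell centers. Since $g$ is even, there is a closed lattice path of length $g^2h$ through all of them. Parametrize it at constant speed by a map $\Gamma$ on the unit circle. For $\zeta\in\mathbb C$ with $|\zeta|\le1$, place particles at

$$
(1-|\zeta|)\,o_i+|\zeta|\,\Gamma(\zeta/|\zeta|),\qquad i=1,\dots,g^2,
$$

where the second term is zero at $\zeta=0$. These points lie in the block and depend continuously on $\zeta$. They coincide when $|\zeta|=1$.

Use one parameter for each of the $B=N/g^2$ blocks, and restrict $\boldsymbol\zeta\in\mathbb C^B$ to the $(2B-1)$-sphere $\max_j|\zeta_j|=1$. This gives a list $U(\boldsymbol\zeta)$ of $N$ directions. Define

$$
f(\boldsymbol\zeta)=\sum_{x\in U(\boldsymbol\zeta)}\Phi\Big(\frac{w_b}{sN},x\Big),\qquad\omega=e^{2\pi i/s}.
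$$

Suppose $(s-1)\ell<2B$, which holds for $\ell\le cM$. We claim that some $\boldsymbol\zeta$ satisfies

$$
f(\boldsymbol\zeta)=f(\omega\boldsymbol\zeta)=\dots=f(\omega^{s-1}\boldsymbol\zeta).
$$

Otherwise, subtract the mean from this $s$-tuple and normalize. This gives an equivariant map to the unit sphere in the $(s-1)\ell$-dimensional space of tuples with zero sum. Cyclic shifts act freely on that sphere because $s$ is prime, which contradicts Dold's theorem.

Now form two clouds, each with $sN$ particles of energy $w_b/(sN)$. The first consists of $s$ copies of $U(\boldsymbol\zeta)$. The second joins the lists $U(\omega^j\boldsymbol\zeta)$ for $0\le j<s$. By the claim, their latent sums agree.

The first cloud is seeded. Every block has energy $w_bg^2/N$, and in a block with $|\zeta|=1$ this energy lies at one point.

For the second cloud, we count the particles of one block in a disc of radius $h$.

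- If $|\zeta|\le1/2$, each of the $s$ lists is a lattice of spacing at least $h/2$. The count is at most $25s$.
- If $|\zeta|>1/2$, fix $i$. The relevant values of $\Gamma$ lie in a disc of radius $2h$, which meets at most $49$ edges of the path. The $s$ values of $\Gamma$ are spaced at least $h/2$ apart along the path, so each half-open edge holds at most two. Summing over $i$ gives at most $98g^2\le98s$.

A disc of radius $h$ meets at most four blocks, so it holds energy at most $392/N$.

Using the first construction in every cloud gives a seeded event, and using the second gives a dusty event. The PFN has the same latent vector on both. ∎

### 5.5 Matching the bound with moments

The upper bound is the classical Prony argument. Take as filters the real and imaginary parts of $(y+i\phi)^j$ for $1\le j\le2M-1$. Suppose two events with at most $M$ particles have the same latent vector. Their difference is supported on at most $2M$ points, and its complex moments of orders $0,\dots,2M-1$ vanish. The Vandermonde determinant shows that the difference is zero.

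Thus $\ell=4M-2$ represents every jet observable on these events exactly, for a suitable $F$. By the Stability Theorem and the Tietze extension theorem, a continuous $F$ suffices on any compact set of regular events with at most $M$ particles.

## 6 Conclusions

We have shown that the multiplicity bound behind the IRC-safe Observable Decomposition can be removed near regular events for generalized-$k_T$ jets exactly when $p\ge-1/2$. The threshold comes from packing discs in the two-dimensional rapidity-azimuth plane. Below it, the jets depend on how finely the energy is divided, and an EFN needs a latent dimension of the same order as it would need to store the whole event.

These results do not affect the finiteness of anti-$k_T$ cross sections at fixed order. At each fixed multiplicity, the Stability Theorem gives a Lipschitz bound at every regular event. What fails is uniformity in the number of emissions. Our ensembles are constructed, our constants are not optimized, and we make no claim about how often such configurations occur in QCD.

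Several questions remain open. Clipping is sufficient for a discontinuity, but we have not classified the unclipped events. Our stability proof is restricted to a patch of the cylinder. It would also be useful to measure the effect in high-multiplicity final states, where the energy may be divided finely enough for it to matter.

## A Stability for $p\ge0$

For $p\ge0$, we can no longer use Lemma 2. We must rule out an avalanche in which stray soft pseudojets pull more and more energy away from the partons. The argument uses a form of the nearest-neighbor property of $k_T$ clustering [21].

**Setup.** Choose $0<r\le\rho/2$ so small that, for $0<\tau\le1$ and $0\le\theta\le\operatorname{diam}X$,

$$
\tau^p\theta\le3r\quad\Longrightarrow\quad L^2\tau\theta\le\rho/2. \tag{A.1}
$$

This is possible because a lower bound on $\tau\theta$ bounds both factors from below. Take $t_0=r(w/2L)^p$. Call a pseudojet *inner* if its axis lies in some $Q_a(r)$, and *near* if its axis lies in some $Q_a(\rho)$.

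Define the potential

$$
u(S)=\sum_a\chi_a(x_S)\,\kappa_a(S)\ \ge\ \frac{z_S}{L}\min_a|x_S-v_a|, \tag{A.2}
$$

where the inequality follows from (R3). The *gain* of a merge is the positive part of $u(S\cup T)-u(S)-u(T)$.

Label each merge so that $k_S\le k_T$, and put $\theta=|x_S-x_T|$ and $\mu=\min(z_S,z_T)$. The $\kappa_a$ are additive, with $\kappa_a(S)\le Cz_S$, and the $\chi_a$ are Lipschitz. Hence (R2) gives

$$
\text{gain}\le C\mu\theta. \tag{A.3}
$$

The initial total potential is $V_0\le C\delta$, since $\sum_a\chi_a(x)|x-v_a|$ is Lipschitz and vanishes at the partons. Let $V$ be $V_0$ plus all gains so far. Any family of disjoint pseudojets formed so far has total potential at most $V$. If none of them is inner, Eq. (A.2) bounds their total energy by $LV/r$.

We will prove that $V\le C\delta$ throughout the early phase. Fix a small constant $\eta$. In Steps 1–3, we consider an initial run of early steps, each of which starts with $V\le\eta$.

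**Step 1: near pseudojets merge locally.** We claim that no near pseudojet becomes a jet, and that before each step the active pseudojets with axis in $Q_a(r)$ carry energy at least $w/2$.

Assume that no near pseudojet has become a jet so far. The particles within $\rho$ of $v_a$ carry energy at least $w_a-\delta/\rho$. At most $LV/r$ of it lies in non-inner pseudojets, including finished jets. At most $V/\rho$ lies in pseudojets that are inner at another parton. For small $\delta$ and $\eta$, at least $w/2$ remains.

It follows that the current minimum distance obeys

$$
d\le3\rho\,k_U^{\,p}\ \text{ for active near }U,\qquad d\le3r\,k_U^{\,p}\ \text{ for active inner }U. \tag{A.4}
$$

To see this, let $U$ be near $v_a$. If another active axis lies in $Q_a(r)$, use the distance from $U$ to that pseudojet. Otherwise $U$ itself has energy at least $w/2$, and $d<t_0\le rk_U^p$. Since $3\rho<R$, Eq. (A.4) prevents a near pseudojet from becoming a jet, which completes the induction.

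If the softer member $S$ of a merge is near, Eq. (A.4) gives $\theta\le3\rho$. Then $x_S$, $x_T$, and $x_{S\cup T}$ all lie in one square $Q_a(4\rho)$, and the gain is zero.

**Step 2: each positive gain lowers a counter.** Let $\nu$ be the number of active non-inner pseudojets plus the number of active non-near pseudojets.

Neither number ever increases. If two inner pseudojets merge, then $\theta\le3\rho$, so they lie in the same square and their union is inner by (R2). The same holds for near pseudojets.

In a merge with positive gain, $S$ is not near. If $T$ is not inner, the first number decreases. If $T$ is inner, Eq. (A.4) gives $(k_S/k_T)^p\theta\le3r$. By (R1), (R2), and Eq. (A.1), the new axis is within $\rho/2$ of $x_T$. The union is then near, so the second number decreases. Merges with positive gain therefore occur at strictly decreasing values of $\nu$.

**Step 3: summing the gains.** Take any initial part of the run, and let $V$ denote the value at its end. We need two estimates on its merges with positive gain.

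First, consider those with $\mu\in[\lambda,2\lambda)$. Their softer members $S$ are distinct and non-inner, and any two are nested or disjoint. By (R1), $\lambda\le z_S<2L\lambda$. If $S\subsetneq S'$, then $S'$ also contains the partner of $S$, so $z_{S'}\ge z_S+\lambda$. Chains thus have length at most $2L$, and the sets split into at most $2L$ families of disjoint sets. There are therefore at most $CV/\lambda$ such merges. Summing over dyadic scales shows that

$$
\text{the $j$-th largest value of }\mu\text{ is at most }CV/j. \tag{A.5}
$$

Second, consider a merge at counter value $\nu\ge8$. At least $\nu/2$ active pseudojets are non-inner, and at least $\nu/4$ of these have energy at most $CV/\nu$. Two of them have axes within $C\nu^{-1/2}$ of each other. Since the merge has the minimum distance,

$$
(\mu/L)^p\,\theta\le C\,(V/\nu)^p\,\nu^{-1/2}.
$$

With $\epsilon=1/(4p+4)$, it follows that either $\mu\le V\nu^{-1-\epsilon}$ or $\theta\le C\nu^{-1/4}$.

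Combine this with Eqs. (A.3) and (A.5) and the rearrangement inequality. For $\nu_0\ge8$, the merges with $\nu\ge\nu_0$ have total gain at most

$$
CV\Big[\sum_{\nu\ge\nu_0}\nu^{-1-\epsilon}+\sum_{j\ge1}j^{-1}(\nu_0+j-1)^{-1/4}\Big].
$$

Both series tend to zero as $\nu_0\to\infty$. Fix $\nu_0$ so that this bound is at most $V/2$. After any number of steps taken with $\nu\ge\nu_0$, we then have $V\le2V_0$.

Fewer than $\nu_0$ merges with positive gain remain. Each has $\mu\le z_S\le LV/r$, so by Eq. (A.3) each multiplies $V$ by at most a constant. Hence $V\le C\delta$ after every step of the run. For small $\delta$, this is below $\eta$, so by induction the bound holds throughout the early phase.

**Step 4: the state condenses.** Inner pseudojets remain active throughout the early phase, so it ends at a state in which all distances are at least $t_0$. Since $k_S^p\le1$, active axes are then at least $t_0$ apart.

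By Eq. (A.2), pseudojets with axis farther than $t_0/3$ from every parton carry total energy at most $C\delta$. These include all finished jets. The energy bound in Step 1 then shows that each $v_a$ has an active pseudojet $H_a$ with axis within $t_0/3$, and the separation of axes makes it unique. Finally,

$$
\sum_a\kappa_a(H_a)=\sum_a u(H_a)\le V\le C\delta .
$$

The state is $C\delta$-condensed, which completes the proof of the Stability Theorem. ∎
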